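# Approximation by Normalized Neural Network Operators with Ridge Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multivariate neural network operators average perturbed samples of a function against a localized multivariate kernel. Such a kernel is not a neuron $\sigma(a\cdot x+b)$, which is constant on hyperplanes. We determine when these operators can be built from true neurons in one hidden layer, and at what cost. On a convex body $K\subset\mathbb R^d$, $d\ge2$, convergent operators exist if and only if the activation function $\sigma\ge0$ is not a doubling weight. The best error with $N$ neurons on Lipschitz functions has exact order $N^{-1/d}$ for exponential tails, and $N^{-1/(d+1)}$ for the ReLU, splines and truncated sigmoids. For bell-shaped functions with power tails the order is $(\log N)^{-1/2}$ or $(\log\log N)^{-1/2}$. For equal weights and truncated activations we find exact asymptotics, with a constant given by the extinction time of a curvature flow. In the plane the best error is then asymptotic to $\pi^{-1}\sqrt{\operatorname{area}(K)/\log N}$. The doubling criterion and the exponent $d+1$ also govern freely trained one-hidden-layer classifiers that tolerate a fixed relative error in each neuron.

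**2020 AMS Mathematics Subject Classification:** 41A17, 41A25, 41A30, 41A36, 53E10.

**Keywords and Phrases:** Neural network operator, ridge function, perturbation, Jackson type inequality, doubling weight, harmonic mean curvature flow.

## 1 Introduction

A feed-forward network with one hidden layer computes a sum of ridge functions,

$$\sum_{k=1}^N c_k\,\sigma(a_k\cdot x+b_k),\qquad x\in\mathbb R^d. \tag{1}$$

These sums are dense in the continuous functions on a compact set when $\sigma$ is a continuous sigmoid (Cybenko [9]), and indeed whenever $\sigma$ is continuous and not a polynomial (Leshno et al. [14]). Lipschitz functions are approximated with error $O(N^{-1/d})$ for smooth non-polynomial $\sigma$ (Mhaskar [17]) and for powers of the ReLU (Yang and Zhou [20]). Zeevi, Meir and Maiorov [21] gave rates for normalized sums with free coefficients. In none of these results is the network an average of sampled values of the target.

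Cardaliaguet and Euvrard [5] introduced operators whose coefficients are the samples themselves. Anastassiou [1] obtained multivariate rates for them, and Costarelli and Spigler [8] treated sigmoidal kernels. Our starting point is Anastassiou's article [2]. There the operators are normalized and the samples are perturbed in the manner of Stancu, Kantorovich or a quadrature rule. The resulting Jackson inequalities hold whatever the shape of the activation.

These multivariate operators are meant as explicit versions of (1), but for $d\ge2$ their units are not those of (1). They are bumps in all $d$ variables, such as products of $d$ univariate activations. A true neuron cannot distinguish two points of one hyperplane. Chui, Li and Mhaskar [6], [7] showed that this obstructs localized approximation with one hidden layer.

We therefore ask which activations admit convergent normalized operators made of true neurons, and how many neurons are needed. The case known to us is the exponential, where normalization turns ridge functions into Gaussians. See Benaim [4] for normalized Gaussian units, and Liu et al. [16] for softmax attention. Theorem 6 answers the first question for all nonnegative, locally Riemann integrable activations. Theorems 7, 10 and 12 give the following two-sided estimates of the best error on 1-Lipschitz functions.

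| Activation | Best error with $N$ neurons |
|---|---|
| logistic, Gaussian, Gompertz, softplus | $\asymp N^{-1/d}$ |
| Heaviside, ReLU, hat, $\frac\pi2+\arctan t$, truncated logistic | $\asymp N^{-1/(d+1)}$ |
| $(1+t^2)^{-\gamma/2}$, $\gamma>1$ | $\asymp(\log N)^{-1/2}$ |
| $(1+t^2)^{-1/2}$ | $\asymp(\log\log N)^{-1/2}$ |
| any doubling weight | does not tend to $0$ |
| characteristic function or truncated logistic, equal weights, $d=2$ | $\sim\pi^{-1}\sqrt{\operatorname{area}(K)/\log N}$ |

Thus for true neurons the shape of the activation decides the rate. In particular, truncating a logistic sigmoid, however far out, changes the exponent.

The lower bounds in Theorems 6 and 7 also apply to ordinary networks (1) with all parameters trained. Suppose that such a network must separate two sets at distance $\varepsilon$, and must still do so when each neuron is computed with a fixed relative error. Then the logistic function needs $O(\varepsilon^{-d})$ neurons, the ReLU needs exactly the order $\varepsilon^{-d-1}$ in the worst case, and $\tanh$ fails at every width once $\varepsilon$ is small.

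Several ideas come from elsewhere. Removing small caps from a convex body is the dentability construction of Banach space theory [13]. Ordering neurons by rapidly growing weights imitates a decision list [19]. A connection between small steps and motion by curvature appears in the games of Kohn and Serfaty [12]. Our proofs rely on two substantial results, both used only for Theorems 11 and 12: the contraction of convex hypersurfaces [10], [3], and a sampling theorem [15].

## 2 Basics

Throughout, $d\ge2$ and $K\subset\mathbb R^d$ is a compact convex set with interior points. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $B(z,r)$ for a closed ball. After a similarity we may assume in proofs that

$$B(0,2R)\subset K\subset B(0,\tfrac12)$$

for some $R>0$. Constants $c,C>0$ may depend on $K$, $\sigma$ and parameters that have been fixed, but never on $N$, $\varepsilon$ or the network.

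Unless signed values are expressly allowed, $\sigma:\mathbb R\to[0,\infty)$ is a Borel function, Riemann integrable on compact intervals and not almost everywhere zero. For weights $w_k\ge0$ put

$$Q_k(x)=w_k\,\sigma(a_k\cdot x+b_k),\qquad Q=\sum_{k=1}^NQ_k,$$

and assume $Q>0$ on $K$. We study the operators

$$(Lf)(x)=\frac1{Q(x)}\sum_{k=1}^N\Big(\int f\,d\pi_k\Big)Q_k(x),\qquad f\in C(K), \tag{2}$$

where the $\pi_k$ are probability measures on $K$. The Stancu, Kantorovich and quadrature functionals of [2] are all integrals against probability measures. For $q=1,2$ define

$$m_q(L)=\sup_{x\in K}\big(L(|\cdot-x|^q)(x)\big)^{1/q},\qquad E_N(\sigma)=\inf m_1(L).$$

The infimum is over all operators (2) with at most $N$ neurons. The normalization in [2] has all $w_k=1$, and we write $U_{N,q}(\sigma)$ for the infimum of $m_q(L)$ under this further restriction.

Let $0\le\delta<1$. A sum $\sum G_k$ of ridge functions *$\delta$-separates* two sets $A_+,A_-\subset K$ if

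$$\pm\sum_kG_k>\delta\sum_k|G_k|\quad\text{on }A_\pm . \tag{3}$$

Equivalently, $\sum(1+\xi_k)G_k$ has the correct sign whenever all $|\xi_k|\le\delta$. Let $N_\sigma(\varepsilon,\delta)\le\infty$ be the least $N$ such that any two subsets of $K$ at distance at least $\varepsilon$ are $\delta$-separated by some network (1). All parameters may depend on the sets. This definition makes sense for signed $\sigma$ too.

We call $\sigma$ *doubling* if $\int_{2I}\sigma\le C\int_I\sigma$ for all intervals $I$, where $2I$ is the concentric interval of twice the length. We use three further conditions.

**(E)** There is $C$ such that for every $M>0$ one can find $w,a,b$ with $C^{-1}e^t\le w\sigma(at+b)\le Ce^t$ for $|t|\le M$.

**(S)** For all $\eta\in(0,1)$ and $A>0$, some function $g(t)=\sigma(at+b)$ satisfies

$$\inf_{[\eta,1]}g>A\sup_{[-1,0]}g. \tag{4}$$

**(P)** There are a finite nonempty set $Z$ and a constant $C_P$ such that $\sup_I\sigma\le C_P\inf_I\sigma$ for every interval with $|I|\le\operatorname{dist}(I,Z)$.

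**Example 1**

(i) Condition (E) holds for $e^t$, the logistic function and the softplus: take $a=1$ and $b\to-\infty$. It also holds for the Gaussian, $1+\operatorname{erf}t$ and the Gompertz function. For these, $(\sigma/\sigma')'\to0$ at $-\infty$, and one takes $a=\sigma(b)/\sigma'(b)$.

(ii) Condition (S) holds whenever $\sigma(t)\to0$ as $t\to-\infty$ and $\liminf_{t\to\infty}\sigma(t)>0$: use $\sigma(a(t-\eta/2))$ with $a$ large. It also holds if $\sigma$ vanishes just to the left of a point $t_1$ and is continuous and positive just to its right: use $\sigma(t_1+a(t-\eta/2))$ with $a$ small.

(iii) Both (S) and (P) hold for the Heaviside function, the powers $t_+^m$, the hat function, B-splines and $\frac\pi2+\arctan t$. They also hold for every *truncated activation*, by which we mean a function that is continuous and positive on a compact interval and zero elsewhere. This includes the characteristic, truncated logistic and truncated Gompertz functions of [2].

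(iv) The functions $|\tanh t|$, $|\sin t|$, the absolute value of the leaky ReLU, and $(1+t^2)^{-\gamma/2}$ with $\gamma<1$ are doubling.

**Remark 2**

I) Testing on $f=|\cdot-x|$ shows that $m_1(L)$ is exactly the supremum of $\|Lf-f\|_\infty$ over 1-Lipschitz $f$. Let $\omega_1$ be the modulus of continuity on $K$. The inequality $|f(y)-f(x)|\le(1+|x-y|/\varepsilon)\,\omega_1(f,\varepsilon)$ gives, as in Shisha and Mond [18],

$$\|Lf-f\|_\infty\le2\,\omega_1(f,m_1(L)). \tag{5}$$

II) By Jensen's inequality, replacing $\pi_k$ by the point mass at its barycentre $x_k$ does not increase $m_q$. So we may work with point masses, and we call $x_k$ the *node* of the neuron. Then $m_q(L)\le\varepsilon$ means

$$\sum_kQ_k(x)\big(|x-x_k|^q-\varepsilon^q\big)\le0\qquad(x\in K). \tag{6}$$

A node outside $K$ may be replaced by its nearest point in $K$, which is at least as close to every $x\in K$. Replacing each point mass by a probability measure supported within distance $\eta$ of it increases $m_1$ by at most $\eta$.

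III) For $0<\delta<1$,

$$E_N(\sigma)<(1-\delta)\varepsilon/4\quad\Longrightarrow\quad N_\sigma(\varepsilon,\delta)\le N. \tag{7}$$

Indeed, take $L$ with $m_1(L)<(1-\delta)\varepsilon/4$. Put $G_k=Q_k$ if $\operatorname{dist}(x_k,A_+)\le\varepsilon/2$, and $G_k=-Q_k$ otherwise. At $x\in A_\pm$, a term of the wrong sign has $|x-x_k|\ge\varepsilon/2$. By Markov's inequality such terms make up less than $(1-\delta)/2$ of $Q(x)$, which gives (3).

Our main construction is the following.

**Lemma 3** *Suppose that for all $\eta$ and $A$, some finite sum $g$ of functions $\sigma(at+b)$ satisfies (4). Then $E_N(\sigma)\to0$. If (S) holds, then*

$$E_N(\sigma)\le C_d\operatorname{diam}(K)\,N^{-1/(d+1)},$$

*where $C_d$ depends only on $d$.*

**Proof.** Let $0<\varepsilon<\frac12$, and put $r_j=\varepsilon\sqrt j$ for $1\le j\le1/(4\varepsilon^2)$. Let $\Theta$ be an $\varepsilon$-net of the unit sphere with $O(\varepsilon^{1-d})$ points. The number $n$ of pairs $(j,\theta)$ with $\theta\in\Theta$ is $O(\varepsilon^{-d-1})$.

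Level $0$ of the network is the constant neuron $1$, with node $0$. Level $j\ge1$ consists of the functions $g_j(\theta\cdot x-r_j)$, $\theta\in\Theta$, with nodes $r_j\theta$. We choose the $g_j$ inductively. Let $M_j$ be the supremum on $K$ of the sum of all levels below $j$. By (4), a positive multiple $g_j$ of a suitable $g$ satisfies

$$g_j\le\varepsilon/n\ \text{ on }[-1,0],\qquad g_j\ge M_j/\varepsilon\ \text{ on }[\varepsilon^2/2,1].$$

Fix $x\in K$ and let $j=\max(0,\lfloor|x|^2/\varepsilon^2\rfloor-1)$, so that $|x|^2<(j+2)\varepsilon^2$. If $j\ge1$, then $|x|-r_j\ge\varepsilon^2$. Some $\theta\in\Theta$ has $\theta\cdot x\ge|x|-\varepsilon^2/4$, and hence $Q(x)\ge M_j/\varepsilon$. So the levels below $j$ contribute at most $\varepsilon Q(x)$.

The terms of levels $i\ge1$ with $\theta\cdot x\le r_i$ contribute at most $\varepsilon\le\varepsilon Q(x)$. Every remaining term has level $i\ge j$, and the squared distance from $x$ to its node is at most $|x|^2-i\varepsilon^2<2\varepsilon^2$. All nodes are within distance $1$ of $x$, so $m_1(L)\le4\varepsilon$. Under (S) we have used $n+1$ neurons. ■

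The next lemma is the source of the lower bounds for trained networks. It says that a fixed share of the mass in any convex set must come from hyperplanes that barely meet that set.

**Lemma 4** *Let $0<\delta<1$. There is $C_0=C_0(d,\delta)$ such that for each $\varepsilon>0$, with $\rho=C_0\varepsilon$, there are sets $A_\pm\subset K$ at distance at least $\varepsilon$ with the following property.*

*Let $G_k(x)=g_k(\theta_k\cdot x)$, with $|\theta_k|=1$ and $g_k$ locally bounded and Borel, and suppose that $\sum G_k$ $\delta$-separates $A_\pm$. Put $Q_k=|G_k|$ and $Q=\sum Q_k$. Then $Q$ has positive integral over each ball in $K$ of diameter at least $\rho$. Moreover, for every convex body $D$ in $K$ or in $K\times\mathbb R$,*

$$\int_DQ\le\frac5\delta\sum_k\int_{D_k}Q_k. \tag{8}$$

*Here $D_k$ is the union of the short slices $D\cap\{\theta_k\cdot x=p\}$, a slice being short if its projection to $\mathbb R^d$ has diameter less than $\rho$.*

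**Proof.** Let $\psi$ have period $1$ and equal $1$ on $[0,\frac14]$, $-1$ on $[\frac12,\frac34]$, and $0$ on the rest of $[0,1)$. For large $\Lambda$ put

$$\chi_0(x)=\psi\big(\Lambda\operatorname{dist}(x,\mathbb Z^d)^2\big).$$

The sets $\{\chi_0=1\}$ and $\{\chi_0=-1\}$ are at distance at least $1/(4\sqrt d\,\Lambda)$.

A segment of length $\ell\ge1$, parametrized by arc length, splits into at most $3d\ell$ pieces on which $\operatorname{dist}(x,\mathbb Z^d)^2=(t-t_*)^2+\text{const}$. The functions $\psi$ and $|\psi|-\frac12$ have bounded primitives. Discard $|t-t_*|\le\Lambda^{-1/2}$ and integrate by parts on the rest. This shows that $\chi_0$ and $|\chi_0|-\frac12$ have integrals $O(\Lambda^{-1/2})$ on each piece. Their means over the segment are therefore $O(d\Lambda^{-1/2})$.

Now let $S\subset\mathbb R^d\times\mathbb R$ be compact and convex, of dimension at most $d$, with a chord whose projection to $\mathbb R^d$ has length at least $\ell_0$. Decompose $S$ into chords parallel to that one. Their projected length is a nonnegative concave function on the base, so its mean is at least $\ell_0/d$. Hence the chords of projected length below $1$ carry at most the fraction $d/\ell_0$ of the measure of $S$. Fix $\Lambda$ and $\ell_0$ so large that, for every such $S$,

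$$|\operatorname{mean}_S\chi_0|\le\delta/12,\qquad\operatorname{mean}_S|\chi_0|\ge1/3. \tag{9}$$

Put $\chi(x)=\chi_0\big(x/(4\sqrt d\,\Lambda\varepsilon)\big)$, $C_0=4\sqrt d\,\Lambda\ell_0$ and $A_\pm=K\cap\{\chi=\pm1\}$. Since $Q>0$ on $A_\pm$, the first assertion follows from (9). By (3),

$$\sum_k\int_D\big(\chi G_k-\delta|\chi|Q_k\big)\ge0.$$

The function $G_k$ is constant on each of its slices. A short slice contributes at most its $Q_k$-mass. By (9), any other slice contributes at most $-\delta/4$ times its $Q_k$-mass. This proves (8). ■

We finish the preparations with the geometry needed for exact constants.

**Remark 5**

I) Call a convex body *smooth* if its boundary is $C^\infty$ with positive principal curvatures $\kappa_i$. Under the flow with inward normal speed $(\sum\kappa_i^{-1})^{-1}$, a smooth body stays smooth and shrinks to a point in a finite time $T=T(K)$. This is due to Gage and Hamilton [10] for $d=2$ and to Andrews [3] for $d\ge3$.

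Reversing time gives increasing bodies $K_t$, $0<t\le T$, with $K_T=K$. Their support function $h(\theta,t)$ is smooth and satisfies

$$\partial_th\cdot\operatorname{tr}r=1,\qquad r=\nabla^2_\theta h+hI>0. \tag{10}$$

Let $y(\theta,t)$ be the point of $\partial K_t$ with outer normal $\theta$. Its derivative in $\theta$ is $r$.

For a general body, define $T(K)$ as the supremum of $T(K')$ over smooth $K'\subset K$. By the comparison principle this is finite and agrees with the earlier definition. We have $T(aK)=a^2T(K)$, and a ball of radius $a$ has $T=(d-1)a^2/2$. In the plane, (10) gives $\frac d{dt}|K_t|=2\pi$, so $T(K)=|K|/(2\pi)$.

II) Let $K$ be smooth and fix $t_0>0$. With $r$ and $\partial_th$ evaluated at $(\theta,t)$, consider the ellipsoid

$$\mathcal E_s=\{w\perp\theta:\ w\cdot r^{-1}w\le2s\,\partial_th\}.$$

The following hold as $s\to0$, uniformly in $\theta$ and $t$, provided all times involved lie in $[t_0,T]$.

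(a) The section $K_{t+s}\cap\{\theta\cdot x=h(\theta,t)\}$ lies between the sets $y(\theta,t)+(1\pm o(1))\mathcal E_s$. Indeed, the plane cuts $K_{t+s}$ at depth $s\,\partial_th+O(s^2)$. The boundary lies at depth $\frac12w\cdot r^{-1}w\,(1+o(1))$ at tangential displacement $w$ from $y(\theta,t+s)=y(\theta,t)+O(s)$.

(b) Let $x=y(\theta,t)$, and use normal coordinates $v$ at $\theta$ for a unit vector $\theta'$. The set $\{\theta':\theta'\cdot x\ge h(\theta',t-s)\}$ lies between the sets $(1\pm o(1))r^{-1}\mathcal E_s$, and on it $y(\theta',t-s)-x=rv+O(s)$. Indeed, $h(\theta',t)-\theta'\cdot x$ equals $\frac12v\cdot rv+O(|v|^3)$ and is everywhere at least $c|\theta'-\theta|^2$.

III) Call $q$ *admissible* if $q=2$, or if $q=1$ and $d=2$. The volume of $\mathcal E_s$ is proportional to $s^{(d-1)/2}$. By (10), the mean of $|w|^q$ over $\mathcal E_s$ is $\beta s^{q/2}$, where $\beta=2/(d+1)$ for $q=2$ and $\beta=2^{-1/2}$ for $q=1$. This mean does not depend on $(\theta,t)$, which is why the flow (10) appears. By symmetry and convexity, the mean of $|w-z|^q$ is at least $\beta s^{q/2}$ for every $z$.

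Put $c_2=1$ and $c_1=2/\pi$. For $\lambda>0$ let

$$\phi(s)=e^{-\lambda s}s^{(d-1)/2},\qquad\kappa=(c_q/\lambda)^{q/2}.$$

Evaluating Gamma integrals gives

$$\int_0^\infty\phi(s)\,(\beta s^{q/2}-\kappa)\,ds=0. \tag{11}$$

## 3 Main Results

We begin with the existence of convergent operators.

**Theorem 6** *The following are equivalent.*

*(i) There are operators $L_n$ of the form (2) with $L_nf\to f$ uniformly for every $f\in C(K)$.*

*(ii) $N_\sigma(\varepsilon,\delta)<\infty$ for all $\varepsilon>0$ and all $\delta\in(0,1)$.*

*(iii) For some $\delta\in(0,1)$, $N_\sigma(\varepsilon,\delta)<\infty$ for all $\varepsilon>0$.*

*(iv) $\sigma$ is not doubling.*

*For signed $\sigma$, (iii) still implies that $|\sigma|$ is not doubling.*

**Proof.** By (5) and the Arzelà–Ascoli theorem, (i) is equivalent to $E_N(\sigma)\to0$. So (i) implies (ii) by (7), and (ii) implies (iii).

Suppose that $|\sigma|$ is doubling and that (iii) holds. Apply Lemma 4 with $\varepsilon$ small and $D=B(0,R)$. The functions $|g_k|$ are doubling with a common constant, and a short slice has area at most $\rho^{d-1}$. Hence

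$$\int_{D_k}Q_k\le\rho^{d-1}\int_{-R}^R|g_k|\le C\rho^{d-1}\int_{-R/2}^{R/2}|g_k|\le C\rho^{d-1}\int_DQ_k.$$

Now (8) gives $0<\int_DQ\le C\rho^{d-1}\int_DQ$, which is false for small $\varepsilon$. Thus (iii) implies (iv), also in the signed case.

Finally assume (iv), and let $\eta$ and $A$ be given. Some $s(t)=\sigma(at+b)$ with $a\ne0$ satisfies

$$\int_0^\eta s>A\int_{-2}^0s.$$

Otherwise, using both signs of $a$, we would have $\int_{(1+\eta)I}\sigma\le(1+2A)\int_I\sigma$ for every $I$, and iteration would make $\sigma$ doubling. It follows that $g(t)=\int_{t-1}^ts$ satisfies (4). By Riemann integrability, the sums $\frac1n\sum_{i=0}^{n-1}s(t-i/n)$ converge to $g$ uniformly on $[-1,1]$. So they satisfy (4) for large $n$, and Lemma 3 gives (i). ■

Next we determine the exact order for the activations of Example 1(iii).

**Theorem 7** *Let $\sigma$ satisfy (S) and (P), and fix $0<\delta<1$. Then, as $N\to\infty$ and $\varepsilon\to0$,*

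$$E_N(\sigma)\asymp N^{-1/(d+1)},\qquad N_\sigma(\varepsilon,\delta)\asymp\varepsilon^{-d-1}. \tag{12}$$

**Proof.** By Lemma 3 and (7), it is enough to prove $N_\sigma(\varepsilon,\delta)\ge c\varepsilon^{-d-1}$. Take a network with $N$ neurons that $\delta$-separates the sets of Lemma 4, with $\varepsilon$ small and in particular $2\rho\le R$. For $z\in B(0,R)$ put

$$F_k(z)=\int_{B(z,R)}Q_k,\qquad F=\sum_kF_k>0.$$

These functions are continuous, and $F_k$ depends only on $\theta_k\cdot z$. We show that each neuron serves a set of centres $z$ of thickness about $\rho^2$ and width about $\rho$.

I) *Thickness.* Put $\tau=\rho^2/R$ and $\Gamma=10C_P/\delta$. If $a_k\ne0$, take $\theta_k=a_k/|a_k|$ and $Z_k=\{p:|a_k|p+b_k\in Z\}$. If $a_k=0$, take $Z_k=\emptyset$. Call $k$ *critical at $z$* if one of the numbers $\theta_k\cdot z\pm R$ is within $2\Gamma\tau$ of $Z_k$.

The short slices of $D=B(z,R)$ lie in two opposite caps of depth $\tau$. Suppose $k$ is not critical. By (P), $Q_k$ varies by at most the factor $C_P$ on each of the two caps of depth $\Gamma\tau$. These have at least $\Gamma$ times the volume of the smaller caps. So $\int_{D_k}Q_k\le\frac\delta{10}F_k(z)$, and (8) yields

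$$\sum_{k\text{ critical at }z}\frac{F_k(z)}{F(z)}\ge\frac\delta{10}. \tag{13}$$

II) *Width.* Let $z,z'\in B(0,R)$ with $|z-z'|\ge2\rho$. Let $z_0$ be their midpoint and $v=(z-z')/|z-z'|$. For $\rho\le t\le|z-z'|/2$, consider the convex body

$$D=\{(x,s):\ |s|\le t,\ x\in B(z_0+sv,R)\}\subset K\times\mathbb R.$$

Take a hyperplane $H=\{\theta\cdot(x-z_0)=p\}$ with $|\theta|=1$, and put $\alpha=\theta\cdot v$. It meets $B(z_0+sv,R)$ exactly when $s\in I=\{s:|p-\alpha s|\le R\}$. The section is then a ball with centre $z_0+sv+(p-\alpha s)\theta$ and radius $\sqrt{R^2-(p-\alpha s)^2}$. Let $J=I\cap[-t,t]$.

If $|J|\ge2\rho$, the slice of $D$ over $H$ is not short. For $|\alpha|\le\frac12$, this is because the centres move at speed at least $\frac12$. For $|\alpha|>\frac12$, the midpoint of $J$ has $|p-\alpha s|\le R-\rho/2$, so the radius there is at least $\rho/2$.

A nonempty short slice therefore has $|J|<2\rho$. Since $|I|\ge4\rho$ and $t\ge\rho$, the interval $J$ runs from an endpoint of $I$ to one of $\pm t$, within one half of $I$. So the largest section over $J$ occurs at $s=t$ or $s=-t$. Consequently, for every $k$,

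$$\int_{D_k}Q_k\le2\rho\,\big(F_k(z_0+tv)+F_k(z_0-tv)\big).$$

With $M(t)=\int_{-t}^tF(z_0+sv)\,ds$, inequality (8) now gives $M(t)\le(10\rho/\delta)M'(t)$.

Suppose in addition that $v\perp\theta_k$. Then $M(\rho)\ge2\rho F_k(z)$. Integrating the differential inequality up to $t=|z-z'|/2$, we obtain

$$F(z)+F(z')=M'(t)\ge\frac\delta5\exp\Big(\frac{\delta(t-\rho)}{10\rho}\Big)F_k(z).$$

Let $\Pi$ be any hyperplane orthogonal to $\theta_k$, and let $0<u\le1$. The last inequality shows that $\{z\in\Pi\cap B(0,R):F_k/F\ge u\}$ has diameter at most $C\rho\log(2/u)$. Integration in $u$ gives

$$\int_{\Pi\cap B(0,R)}\frac{F_k}F\le C\rho^{d-1}. \tag{14}$$

III) The centres at which $k$ is critical lie in at most $2\,\#Z$ slabs orthogonal to $\theta_k$, each of thickness $4\Gamma\tau$. Integrating (13) over $B(0,R)$ and using (14), we find $c\le N\tau\rho^{d-1}$. Hence $N\ge c\varepsilon^{-d-1}$. ■

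**Corollary 8** (to Theorem 7) *Let $\sigma$ satisfy (S). For each $N$ there are at most $N$ neurons and nodes $x_k\in K$ such that*

$$\|Lf-f\|_\infty\le2\,\omega_1\big(f,\ C_d\operatorname{diam}(K)N^{-1/(d+1)}+\eta\big) \tag{15}$$

*for all $f\in C(K)$, all $\eta\ge0$, and all sample functionals $\pi_k$ supported in $B(x_k,\eta)$. The right-hand side does not involve $\sigma$. The exponent cannot be improved for any $\sigma$ that also satisfies (P).*

**Proof.** Combine Lemma 3, Remark 2 and (12). ■

**Corollary 9** (to Theorem 7) *For the Heaviside function and for $\sigma(t)=t_+^m$, $m\in\mathbb N$, we have $N_\sigma(\varepsilon,0)=O(\varepsilon^{-d})$, whereas $N_\sigma(\varepsilon,\delta)\asymp\varepsilon^{-d-1}$ for every fixed $\delta\in(0,1)$.*

**Proof.** By [20, Corollary 2.4], these networks approximate any bounded set of Lipschitz functions on a ball with uniform error $O(N^{-1/d})$. Applying this to $\operatorname{dist}(x,A_-)-\operatorname{dist}(x,A_+)$ gives the first assertion. The second is (12). ■

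The remaining orders in the table come from the tails of $\sigma$.

**Theorem 10**

*(i) Always $E_N(\sigma)\ge cN^{-1/d}$. If (E) holds, then $E_N(\sigma)\asymp N^{-1/d}$ and $N_\sigma(\varepsilon,\delta)=O(\varepsilon^{-d})$ for each fixed $\delta\in(0,1)$.*

*(ii) Let $\sigma(t)\asymp(1+|t|)^{-\gamma}$ on $\mathbb R$. Then*

$$E_N(\sigma)\asymp\begin{cases}(\log N)^{-1/2},&\gamma>1,\\(\log\log N)^{-1/2},&\gamma=1,\\1,&\gamma<1.\end{cases} \tag{16}$$

**Proof.** (i) Every point of $K$ is within $m_1(L)$ of a node, which gives the lower bound.

For the upper bound we use the classical identity between normalized exponentials and normalized Gaussians. Let $\{x_k\}$ be a maximal $\varepsilon$-separated subset of $K$, so that it has $O(\varepsilon^{-d})$ points. Put $\lambda=\varepsilon^{-2}$ and $u_k(x)=2x\cdot x_k-|x_k|^2\in[-1,1]$. Then

$$e^{\lambda u_k(x)}=e^{\lambda|x|^2}e^{-\lambda|x-x_k|^2}.$$

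At least one node lies within $\varepsilon$ of $x$, and $O(j^d)$ nodes lie within $j\varepsilon$. So if $g(t)\asymp e^{\lambda t}$ on $[-1,1]$, with constants independent of $\lambda$, the functions $g(u_k(x))$ give $m_1\le C\varepsilon$. Under (E), $g$ can be a single neuron. The bound for $N_\sigma$ follows from (7).

(ii) The case $\gamma<1$ is contained in Theorem 6, so let $\gamma\ge1$.

*Upper bounds.* For $\lambda\ge1$ and an integer $n\ge2\lambda$, let

$$g(t)=\frac1S\sum_{|i|\le2n}e^{\lambda i/n}\sigma(nt-i),\qquad S=\sum_{1\le i\le n/\lambda}i^{-\gamma}.$$

For $|t|\le1$, the terms with $|nt-i|\le n/\lambda$ contribute $\asymp e^{\lambda t}$. The other terms contribute at most $Ce^{2\lambda}(n/\lambda)^{1-\gamma}$ if $\gamma>1$, and at most $Ce^{2\lambda}\log(6\lambda)/\log(n/\lambda)$ if $\gamma=1$. These bounds are $O(e^{-\lambda})$ for $n=\lceil2\lambda e^{3\lambda/(\gamma-1)}\rceil$ and $n=\lceil\lambda\exp(e^{4\lambda})\rceil$, respectively. The construction in (i) then gives $m_1\le C\varepsilon$ with $O(n\varepsilon^{-d})$ neurons, as required.

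*Lower bounds.* Let $m_1(L)\le\varepsilon$. Put

$$U_k=1+\max_K|a_k\cdot x+b_k|,\qquad v_k(x)=\frac{1+|a_k\cdot x+b_k|}{U_k},\qquad p_k=w_kU_k^{-\gamma}.$$

Scale the weights so that $\sum p_k=1$. Then $Q_k\asymp p_kv_k^{-\gamma}$ and $Q\ge c$ on $K$. Moreover,

$$|\{x\in K:v_k(x)\le s\}|\le Cs. \tag{17}$$

Indeed, if $s\le\frac14$ and this set is nonempty, then $|a_k|\ge U_k/2$, so the set lies in a slab of thickness $4s$.

Fix $A\ge1$, let $\rho=8A\varepsilon$, and choose unit vectors $e_k\perp a_k$. We define a random walk, with $X_0$ uniform on $B(0,R)$. At $x\in K$, choose $k$ among the indices with $|x-x_k|\le2\varepsilon$, with probability proportional to $Q_k(x)$. By (6) this probability is at most $2Q_k(x)/Q(x)$. Then move to $x+te_k$, with $t$ uniform on $\{\rho/2\le|t|\le\rho\}$. The walk stops when it leaves $K$. We need three facts about it.

First, the walk is a martingale. For $j=\lfloor R^2/(4\rho^2)\rfloor$ we have $\mathbb E|X_j-X_0|^2\le R^2/4$. Thus $X_j\in K$ with probability at least $\frac34$.

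Second, the density $\varphi_i$ of $X_i$ on $K$ satisfies

$$\varphi_i\le CA^{-i}Q. \tag{18}$$

This holds for $i=0$. A step of type $k$ preserves $Q_k$ and ends at distance at least $2A\varepsilon$ from $x_k$. So if $\varphi_i\le bQ$, then (6) gives

$$\varphi_{i+1}(y)\le2b\sum_{k:\,|y-x_k|\ge2A\varepsilon}Q_k(y)\le\frac bA\,Q(y).$$

Third, every affine function $u$ on $\mathbb R$ satisfies

$$\frac1{2\rho}\int_{-\rho}^\rho(1+|u(t)|)^{-1/2}dt\le3\,(1+|u(0)|)^{-1/2}.$$

This is immediate if $2\rho|u'|\le1+|u(0)|$, and otherwise the left side is at most $2(\rho|u'|)^{-1/2}$. With (17) it gives $\mathbb E\,v_k(X_j)^{-1/2}\le C6^j$ for each $k$. Put $s=(4CN6^j)^{-2}$. The probability that $v_k(X_j)\le s$ for some $k$ is then at most $\frac14$.

Combining the three facts,

$$\frac12\le CA^{-j}\sum_kp_k\int_{K\cap\{v_k>s\}}v_k^{-\gamma}.$$

By (17), each integral is $O(s^{1-\gamma})$ if $\gamma>1$ and $O(\log(e/s))$ if $\gamma=1$. For $\gamma>1$, take $A=2\cdot36^{\gamma-1}$ to obtain $2^j\le CN^{2(\gamma-1)}$. For $\gamma=1$, take $A=2$ to obtain $2^j\le C(1+j+\log N)$. Since $j+1\ge c\varepsilon^{-2}$, these are the lower bounds in (16). ■

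The next result holds for all activations at once. It shows that the denominator of an accurate operator must vary by an exponentially large factor.

**Theorem 11** *Let $q$ be admissible. Every operator (2) with $m_q(L)\le\varepsilon$ satisfies*

$$\log\frac{\sup_KQ}{\inf_KQ}\ge\frac{c_qT(K)-o(1)}{\varepsilon^2}\qquad(\varepsilon\to0). \tag{19}$$

*The term $o(1)$ does not depend on $\sigma$, $N$ or $L$.*

**Proof.** We use only (6), with arbitrary nodes in $\mathbb R^d$. Passing to smooth bodies inside $K$, we may therefore assume that $K$ is smooth. Fix $0<\eta<\frac14$ and $0<t_0<T/3$. Define $\lambda$ by $\varepsilon^q=(1-2\eta)\kappa$, and put

$$W(x)=\int_{2t_0}^Te^{-\lambda t}\,\mathbf 1_{K_t}(x)\,dt.$$

We claim that for large $\lambda$,

$$\int_HW(x)\big(|x-z|^q-(1-\eta)\kappa\big)\,dx\ge0 \tag{20}$$

for every hyperplane $H$ meeting $K_{T-t_0}$ and every $z\in\mathbb R^d$.

Let $\tau=\inf\{t:H\cap K_t\ne\emptyset\}$. Fix a small $s_0\le t_0$, depending only on $K$, $\eta$ and $t_0$. We consider the contribution of each $t\in[2t_0,T]$.

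If $t>\tau+s_0$, then $H$ meets $K_{t-s_0}$, so $H\cap K_t$ contains a $(d-1)$-dimensional ball of radius $cs_0$. The mean of $|x-z|^q$ over $H\cap K_t$ is then bounded below by a positive constant. These $t$ contribute nonnegatively when $\lambda$ is large.

The remaining times with $t\ge\tau$, if there are any, are $t=\tau+s$ with $s_1\le s\le s_0$ for some $s_1\ge0$. In that case $\tau\ge t_0$ and $H$ supports $K_\tau$. By Remark 5, II(a) and III, with $s_0$ small enough, they contribute at least a positive multiple of

$$\int_{s_1}^{s_0}\phi(s)\big(\beta s^{q/2}-(1-\eta/2)\kappa\big)\,ds.$$

For $s_1=0$ and large $\lambda$ this is positive by (11). The integrand changes sign once, from negative to positive, so the integral is nonnegative for every $s_1$. This proves (20).

Multiply (6) by $W$, and integrate each term over the hyperplanes on which $Q_k$ is constant. By (20), a hyperplane $H$ meeting $K_{T-t_0}$ contributes at least $\eta\kappa\int_HWQ_k$. Any other contributes at least $-\kappa\int_HWQ_k$. Therefore

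$$\eta\int_{K_{2t_0}}WQ\le\int_{K\setminus K_{T-t_0}}WQ.$$

On the left $W\ge e^{-2\lambda t_0}/(2\lambda)$, and on the right $W\le e^{-\lambda(T-t_0)}/\lambda$. Hence

$$\sup_KQ\ge c\,e^{\lambda(T-3t_0)}\inf_KQ.$$

Since $\lambda=c_q(1-2\eta)^{2/q}\varepsilon^{-2}$, and $\eta,t_0$ are arbitrarily small, (19) follows. ■

The constant in (19) is best possible. It is attained with equal weights and truncated activations, the setting closest to [2].

**Theorem 12** *Let $\sigma$ be a truncated activation or $\mathbf 1_{[0,\infty)}$, and let $q$ be admissible. Then*

$$\lim_{N\to\infty}U_{N,q}(\sigma)^2\log N=c_q\,T(K). \tag{21}$$

**Proof.** The nonzero values of $\sigma$ lie between two positive constants. With unit weights this gives $\sup Q/\inf Q\le CN$. By Theorem 11, the lower limit in (21) is at least $c_qT(K)$.

For the upper limit we may assume that $K$ is smooth, because for each $\eta>0$ some smooth $K'\subset K$ satisfies $K\subset(1+\eta)K'$. We scale so that $\operatorname{diam}K\le1$ and put the origin at the point to which the flow contracts. Fix small $\eta,\varrho>0$, and choose $t_0<T/2$ with $K_{2t_0}\subset B(0,\varrho)$. Let $\lambda$ be large and put $\mu=2d\lambda$.

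A *gate* is a pair $(\mathcal H,y)$ consisting of a closed half-space and a node $y\in K$. For a finite measure $\nu$ on gates put

$$Q_\nu(x)=\nu\{x\in\mathcal H\},\qquad V_\nu(x)=\int_{\{x\in\mathcal H\}}|x-y|^q\,d\nu.$$

We construct a suitable $\nu$ and then sample from it.

I) *The outer part.* Let $\nu_1$ be the image of the measure $e^{\mu\varrho^2+\lambda t}\,d\theta\,dt$ on $S^{d-1}\times[t_0,T]$ under

$$(\theta,t)\mapsto\big(\{\theta\cdot x\ge h(\theta,t)\},\ y(\theta,t)\big).$$

On $K_{t_0}$ we have $Q_{\nu_1}=0$. Let $x\in\partial K_t$ with $t>t_0$. Only gates of time $t-s$, with $0\le s\le t-t_0$, can contain $x$. Fix a small $s_0\le t_0$ and put $b=\min(s_0,t-t_0)$. By Remark 5, II(b) and III, the times with $s\le b$ contribute to $V_{\nu_1}(x)-(1+\eta)\kappa Q_{\nu_1}(x)$ at most

$$c(x)\,e^{\mu\varrho^2+\lambda t}\int_0^b\phi(s)\big(\beta s^{q/2}-(1+\eta/2)\kappa\big)\,ds,$$

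where $c(x)$ lies between two positive constants. By (11) and the single change of sign, the integral is negative for every $b>0$. For $b=s_0$ it is at most $-c\lambda^{-(d+1+q)/2}$. This outweighs the contribution $O(e^{\mu\varrho^2+\lambda t-\lambda s_0})$ of the times with $s>s_0$. Thus

$$V_{\nu_1}\le(1+\eta)\kappa\,Q_{\nu_1}\quad\text{on }K.$$

If $|x|>\varrho$, then $t>2t_0$, and Remark 5, II(b) also gives

$$Q_{\nu_1}(x)\ge c\,\lambda^{-(d+1)/2}e^{\mu\varrho^2+2\lambda t_0}. \tag{22}$$

II) *The core.* Let $Y$ be a centred Gaussian vector with covariance $I/\mu$. Given $Y$, take the half-spaces $\{x\cdot Y\ge u\}$, $u\le\varrho|Y|$, with measure $\mu e^{\mu u}du$. Give them as node the point of $K$ nearest to $Y$. Averaging over $Y$ defines a measure $\nu_0$ of total mass

$$\mathbb E\,e^{\mu\varrho|Y|}\le e^{\mu\varrho^2}\,\mathbb E\,e^{\mu|Y|^2/4}=2^{d/2}e^{\mu\varrho^2}.$$

For $x\in K$ with $|x|\le\varrho$ we have $Q_{\nu_0}(x)=\mathbb E\,e^{\mu x\cdot Y}\ge1$. Weighting by $e^{\mu x\cdot Y}$ shifts the mean of $Y$ to $x$, so

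$$V_{\nu_0}(x)\le(d/\mu)^{q/2}Q_{\nu_0}(x)\le\kappa\,Q_{\nu_0}(x).$$

For $|x|>\varrho$, (22) and the bound on the mass give $V_{\nu_0}(x)\le\eta\kappa\,Q_{\nu_1}(x)$. Hence $\nu=\nu_0+\nu_1$ satisfies

$$Q_\nu\ge1,\quad V_\nu\le(1+2\eta)\kappa\,Q_\nu\ \text{ on }K,\qquad\|\nu\|\le Ce^{\lambda(T+2d\varrho^2)}. \tag{23}$$

III) *Sampling.* We use the following theorem of Li, Long and Srinivasan [15]; see also [11, Theorem 2.11]. Let $\mathbb P$ be a probability measure, let $\mathcal R$ be a suitably measurable family of sets of finite VC dimension, and let $0<\eta,p<\frac12$. Then there is a sample of size $O(\eta^{-2}p^{-1}\log(1/p))$, with repetitions allowed, whose empirical measure differs from $\mathbb P$ by at most $\eta(\mathbb P(S)+p)$ on every $S\in\mathcal R$. The implied constant depends only on the VC dimension.

Apply this with $\mathbb P=\nu/\|\nu\|$ and $p=\kappa/\|\nu\|$ to the sets

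$$\{(\mathcal H,y):x\in\mathcal H,\ |x-y|^q\ge u\},\qquad x\in K,\ 0\le u\le1.$$

They form a semialgebraic family of bounded complexity, so the VC dimension is bounded in terms of $d$. Let $\tilde\nu$ be $\|\nu\|$ times the empirical measure. Taking $u=0$, and then integrating over $u$, we get

$$Q_{\tilde\nu}\ge(1-2\eta)Q_\nu>0,\qquad V_{\tilde\nu}\le(1+\eta)V_\nu+\eta\kappa.$$

By (23), $V_{\tilde\nu}\le(1+O(\eta))\kappa\,Q_{\tilde\nu}$ with an absolute implied constant. The $N$ sampled gates have equal weights, and

$$\log N\le\lambda(T+2d\varrho^2)+O(\log\lambda).$$

Finally, let $t_1$ be the left endpoint of the support of $\sigma$. Replace the indicator of each half-space $\{a\cdot x\ge u\}$ by $\sigma(t_1+\zeta(a\cdot x-u))$. This neuron vanishes off the half-space. On the part of $K$ inside it, the neuron tends uniformly to $\sigma(t_1)>0$ as $\zeta\downarrow0$. We obtain an operator with unit weights and $m_q(L)^2\le(1+O(\eta))c_q/\lambda$.

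Every large $\lambda$ is allowed, so the upper limit in (21) is at most $(1+O(\eta))c_q(T+2d\varrho^2)$. Let $\eta,\varrho\to0$. ■

**Corollary 13** (to Theorem 12) *Let $K$ be a planar convex body and $\sigma$ a truncated activation. Among operators (2) with at most $N$ neurons and unit weights,*

$$\inf_L\ \sup_{\operatorname{Lip}f\le1}\|Lf-f\|_\infty\sim\frac1\pi\sqrt{\frac{|K|}{\log N}}\qquad(N\to\infty).$$

**Proof.** Use (21) with $q=1$, $c_1=2/\pi$ and $T(K)=|K|/(2\pi)$, together with Remark 2, I. ■

**Note 14** The proof of Theorem 11 uses only that each $Q_k$ is a nonnegative ridge function. So (19) remains true when every neuron has its own activation. The assumption $d\ge2$ is essential throughout: on an interval, characteristic functions with unit weights already give error $O(1/N)$.

**Note 15** We have not determined the constant in (21) for $q=1$ and $d\ge3$. We also do not claim exact orders of $N_\sigma(\varepsilon,\delta)$ for the activations of Theorem 10, where the two-sided estimates concern the operators (2).
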